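# Offline Reinforcement Learning without a Horizon: Linear Programming with a Restart-Induced Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for offline reinforcement learning (RL) typically degrade with a time scale: the effective horizon $1/(1-\gamma)$ in discounted problems, and a mixing time, hitting time or bias span of the target policies in average-reward problems. We show that none of these is needed if the data come from the stationary distribution of a behavior policy that mixes in $\tau$ steps. With single-policy concentrability $C$, function classes $W,V$, and one completeness-type assumption, a constrained linear program returns a policy with suboptimality
$$\tilde O\Big(C\sqrt{\tau\log(|W||V|)/n}\Big).$$
The bound holds for every discount factor and for the average reward, and it is minimax optimal up to logarithmic factors. The learned policy occasionally returns control to the behavior policy, using a short timer. This memory is necessary: on some instances where our method needs $\tilde O(\tau^2)$ samples, every learner that outputs a stationary policy needs $2^{\Omega(\tau)}$. The main tool is an error bound that measures flow violations against their own quadratic variation. It also gives a horizon-free $\tilde O(n^{-1/6})$ rate when only two functions are realizable. Our results answer a question of Ozdaglar, Pattathil, Zhang and Zhang on average-reward offline RL.

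## 1 Introduction

Offline RL seeks a good policy from a fixed log of transitions. Much of its recent theory aims to weaken the assumptions on the data and on the function classes. Coverage of all policies has been replaced by *single-policy concentrability* (SPC) [14]. The linear programming (LP) formulation has produced convex algorithms that work under SPC with general function approximation [12, 15, 20].

A third assumption has remained: a bound on the time scale of the problem. In discounted Markov decision processes (MDPs), even the minimax tabular rate diverges as $\gamma\to1$ [9]. For the average reward, Ozdaglar, Pattathil, Zhang and Zhang [12] obtain an $O(1/\sqrt n)$ rate when *every* policy mixes quickly. They ask whether a bounded bias span would suffice. Both conditions concern policies that have never been run. The only time scale one can observe directly is that of the policy that collected the data. We therefore ask:

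> *Is the $1/\sqrt n$ rate attainable under SPC when only the behavior policy is known to mix?*

**Contributions.** The answer is yes.

1. We prove a rate of $\tilde O(C\sqrt{\tau\log(|W||V|)/n})$ for all $\gamma\in[0,1]$, where $\gamma=1$ denotes the average reward (Theorem 1). No horizon, span, diameter, hitting time or target mixing time appears. The algorithm does not need to know $C$.
2. The joint dependence on $C$, $\tau$, the class size and $n$ is optimal up to logarithms (Theorem 2).
3. Learning a stationary policy can take exponentially many more samples, even if the optimal policy has a small span (Theorem 3). Stationary outputs do suffice when *all* candidate policies have bounded span (Theorem 5). This covers both readings of the question in [12].
4. Completeness is not needed to remove the horizon. Realizability of two functions gives a horizon-free $\tilde O(n^{-1/6})$ rate (Theorem 4).

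**Key techniques: restarts and a second-order error bound.** A mixing behavior policy can serve as a reset. Running it and accepting the resulting state with probability proportional to a density ratio places the system in any covered distribution, in $\tilde O(C\tau)$ steps. Restarting at rate $\eta$ therefore costs $\tilde O(\eta C\tau)$.

The $\ell_1$ error bound of [12], applied with horizon $1/\eta$, adds an error of order $1/(\eta\sqrt n)$. Balancing the two terms gives only $n^{-1/4}$. We instead let the restart probability *decrease with the reward*. The return is then controlled by the expected lifetime of a run, and the lifetime by a flow residual from which its own quadratic variation is subtracted. That residual can be certified to accuracy $1/n$. The statistical error becomes $1/(\eta n)$, and the balance gives $1/\sqrt n$.

### 1.1 Related Work

**Average-reward offline RL.** The bound in [12] is linear in a uniform mixing time. Gabbianelli et al. [3] obtain $n^{-1/4}$ in linear MDPs under a span bound for all policies. Lee and Ryu [7] treat weakly communicating MDPs with function approximation, obtaining $n^{-1/4}$ under full coverage and Bellman completeness.

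The closest result is that of Zurek, Zamir and Chen [21]. In tabular MDPs they obtain a sharp $1/\sqrt n$ rate governed by the span of the optimal policy. They require $\tilde O(T_{\rm hit}^2)$ samples at *every* state, where $T_{\rm hit}$ is a hitting radius of that policy. They also show that stationary coverage alone is insufficient under general sampling. We assume a mixing behavior policy instead. In exchange we need no span, hitting radius or transient coverage, and we allow function approximation. Their bound is better when their assumptions hold and the span is much smaller than $C\tau$.

**Horizon dependence.** In our normalization, the tabular discounted minimax rate is $\sqrt{C|S|/((1-\gamma)n)}$ [9]. The horizon also appears in the bounds of [19] for data from an ergodic behavior policy. The nearly horizon-free results of [16] count whole episodes and assume uniform coverage. We count transitions.

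**Function class assumptions.** Like [4, 12], we realize one density ratio and one witness function per candidate. Value-based assumptions alone can fail under partial coverage [11]. Our realizability-only result follows the regularized saddle-point approach of Zhan et al. [20], whose $n^{-1/6}$ rate is polynomial in the horizon.

**Ideas from elsewhere.** Restart distributions appear in [5], approximate resets in [2], and fallback to the behavior policy in [6]. Non-stationary policies are known to improve error propagation in approximate dynamic programming [18]. Our restart rule is a soft form of win-stay, lose-shift [17]. Our residual is a quadratic surrogate for the Donsker–Varadhan functional [1], and we control it by an offset argument as in [10].

### 1.2 Notation

We write $[d]=\{1,\dots,d\}$, $x_+=\max\{x,0\}$, $\mathrm{sp}(f)=\max f-\min f$, and $bW=\{bw:w\in W\}$. We set $0/0=0$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

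## 2 Background

### 2.1 Model and Setup

**MDPs.** An MDP has finite state and action spaces $S,A$, kernel $P$, reward $r:S\times A\to[0,1]$, and a known initial distribution $\mu_0$. For a possibly history-dependent policy $\Pi$ and $\gamma<1$, let
$$J(\Pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t).$$
For $\gamma=1$, let $J^N(\Pi)=\frac1N\mathbb E\sum_{t<N}r(s_t,a_t)$ and $J(\Pi)=\liminf_NJ^N(\Pi)$. In both cases a deterministic stationary optimal policy exists [13]. A deployed policy observes its rewards.

**Offline RL.** The data are $n$ independent tuples $(s,a,r(s,a),s')$ with $(s,a)\sim\mu$ and $s'\sim P(\cdot\mid s,a)$. We write $\mu(s,a)=\mu(s)\pi_\mu(a\mid s)$. As in [12, 20], the behavior policy $\pi_\mu$ is known.

**Assumption 1 (Mixing behavior policy).** The state distribution $\mu$ is invariant under $P_{\pi_\mu}$, and a known integer $\tau\ge1$ satisfies $\max_s\|P_{\pi_\mu}^\tau(s,\cdot)-\mu\|_{\rm TV}\le1/4$.

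Set $m=\tau\lceil\log_2n\rceil$. After $m$ steps of $\pi_\mu$ from any state, the law of the state is within $1/n$ of $\mu$ in total variation [8, §4.5].

### 2.2 LP-based Reformulation

Let $\tilde P=\gamma P+(1-\gamma)\mu_0$. For a stationary policy $\pi$, let $\theta_\pi$ be its normalized discounted state-action occupancy from $\mu_0$, or the Cesàro limit if $\gamma=1$. Then $J(\pi)=r^\top\theta_\pi$, and $\theta=\theta_\pi$ satisfies the flow constraint
$$\sum_a\theta(s',a)=\sum_{s,a}\theta(s,a)\tilde P(s'\mid s,a)\qquad\text{for all }s'.$$

We preprocess the data by replacing each $s'$, independently with probability $1-\gamma$, by a draw from $\mu_0$. Write $\mathsf E$ for expectation under $(s,a)\sim\mu$, $s'\sim\tilde P(\cdot\mid s,a)$, and $\mathsf E_n$ for the corresponding sample mean. For $v:S\to[0,1]$ define
$$D_v=v(s)-v(s'),\qquad \psi_v=D_v-\tfrac18D_v^2 .$$
If $\theta_\pi=w\mu$, then
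$$\mathsf E[w]=1,\qquad \mathsf E[wr]=J(\pi),\qquad \mathsf E[wD_v]=0\ \text{ for all }v.\tag{1}$$

For any $w\ge0$, put $\bar w(s)=\sum_a\pi_\mu(a\mid s)w(s,a)$. Define $\pi_w(a\mid s)=w(s,a)\pi_\mu(a\mid s)/\bar w(s)$, with $\pi_w=\pi_\mu$ wherever $\bar w=0$.

### 2.3 Function Approximation

We use closed classes $W\subseteq[0,1]^{S\times A}$ and $V\subseteq[0,1]^S$. The class $W$ models density ratios up to scale. Let $|W|$ be the least size of a subset of $[0,1]^{S\times A}$ whose convex hull contains $W$. Let $|V|$ be the least size of a subset of $[0,1]^S$ that covers $V$ to within $1/n$ in the sup norm. For finite classes these are at most the cardinalities. Fix $\delta\in(0,1)$ and any number
$$\iota\ge\log(6|W||V|/\delta).$$

## 3 Horizon-free $\tilde O(1/\sqrt n)$ Rate with Completeness-type Assumption

We compete with any covered stationary policy $\pi^\circ$, optimal or not.

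**Assumption 2 (SPC and realizability).** $\theta_{\pi^\circ}=w^\circ\mu$ for some $w^\circ\in CW$.

This implies $C\ge1$. A finite class of ratios is put in this form by dividing each member by its sup norm, and then $C=\|w^\circ\|_\infty$.

### 3.1 Error Bound for the Restart Policy

Fix $\eta\in(0,1/2]$ and let
$$q(s,a)=\eta\,(2-r(s,a))\in[\eta,2\eta].$$

**Definition 1 (Restart policy).** For $0\le w\le b$, the policy $\Pi_{w,b}$ has two modes and starts in the first.

- *Run.* Play $a\sim\pi_w(\cdot\mid s)$. With probability $q(s,a)$, independently of the next state, switch to recovery at the next step.
- *Recovery.* Follow $\pi_\mu$ for $m$ steps. At the state $s$ reached, switch to run mode with probability $\bar w(s)/b$. Otherwise begin another $m$ steps.

The policy needs only a mode and a timer. It does no estimation after deployment.

**Definition 2 (Lifetime function).** Let $u_w$ be the solution of
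$$u(s)=\eta+\sum_a\pi_w(a\mid s)\,(1-q(s,a))\,(\tilde Pu)(s,a),\tag{2}$$
and set $\phi(w)=\log(2u_w)$.

The right side of (2) is a contraction that preserves $[\frac12,1]^S$. Hence $u_w$ exists, is unique, and $\phi(w)\in[0,\log2]^S$. The function $u_w/\eta$ is the value function of $\pi_w$ under $\tilde P$ for unit rewards and discount $1-q$. It depends on $w$ only through $\pi_w$.

Define the residual
$$R(w,v)=\mathsf E\big[w\,(D_v-\tfrac14D_v^2)\big].$$

**Lemma 1 (Error bound).** Let Assumption 1 hold. For any $0\le w\le b$, with $Z=\mathsf E[w]$,
$$Z\,J(\Pi_{w,b})\ \ge\ \mathsf E[wr]-\frac{R(w,\phi(w))}{\eta}-21\eta Z-4b\Big(\eta m+\frac1n\Big).\tag{3}$$
If $\gamma=1$, the same holds with $J^N(\Pi_{w,b})+1/(\eta N)$ in place of $J(\Pi_{w,b})$, for every $N$ and every initial state.

The lemma does not assume that $w\mu$ is a valid flow, and it assumes nothing about the chain induced by $\pi_w$. Proofs for this section are in Appendix A.

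**Assumption 3 (Completeness).** $\phi(w)\in V$ for every $w\in W$.

This has the same form as the completeness assumption in [12], with the lifetime function in place of their sign function.

### 3.2 A Reformulated LP & Main Result

Lemma 1 suggests constraining the empirical residual and penalizing the scale $b$:
$$\max_{b\ge0,\ w\in bW}\ \mathsf E_n[wr]-\lambda b\quad\text{s.t.}\quad \mathsf E_n[w]\le1,\qquad \mathsf E_n[w\psi_v]\le\frac{17\,b\,\iota}{n}\ \ \ \forall v\in V.\tag{4}$$
Let $(\hat w,\hat b)$ be a solution, and output $\hat\Pi=\Pi_{\hat w,\hat b}$.

**Theorem 1.** Let $n\ge4\iota$, $\eta=\sqrt{\iota/(mn)}$ and $\lambda=67\sqrt{m\iota/n}$. Let Assumptions 1 and 3 hold, and let $\gamma\in[0,1]$. With probability at least $1-\delta$, simultaneously for all $(\pi^\circ,C)$ satisfying Assumption 2,
$$J(\pi^\circ)-J(\hat\Pi)\ \le\ 71\,C\sqrt{\frac{\tau\lceil\log_2n\rceil\,\iota}{n}} .$$
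On the same event, $J(\hat\Pi)$ is at least the optimal value of (4). If $\gamma=1$, both statements also hold with $J^N(\hat\Pi)+1/(\eta N)$ in place of $J(\hat\Pi)$, for every $N$.

**Remark 1 (Computation).** The objective and constraints of (4) are linear in $(w,b)$, so the program is convex when $W$ is. If $V$ is convex, finding the most violated constraint amounts to maximizing a concave quadratic over $V$.

**Remark 2 (One trajectory).** Suppose we keep one transition after every $\tau\lceil\log_2(n/\delta)\rceil$ steps of a behavior trajectory. The resulting sample is within $\delta$ of an independent one in total variation, so the theorem applies with failure probability $2\delta$. We do not claim that this thinning is optimal.

### 3.3 Tabular Case and Model Classes

Take $W=\{w\ge0:\sum_aw(s,a)\le1\ \forall s\}$ and $V=[0,1]^S$. Then $|W|\le(|A|+1)^{|S|}$ and $|V|\le n^{|S|}$. Assumption 3 holds automatically, and Assumption 2 holds for every deterministic $\pi^\circ$ with $\theta_{\pi^\circ}\le C\mu$.

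**Corollary 1.** Under Assumption 1 alone, with probability at least $1-\delta$, every such $\pi^\circ$ satisfies $J(\pi^\circ)-J(\hat\Pi)\le\tilde O\big(C\sqrt{\tau|S|/n}\big)$.

Now suppose the MDP belongs to a known family of $M$ models, each satisfying Assumption 1 and having a covered optimal policy. Let $W$ consist of their normalized optimal ratios. Let $V$ consist of the functions $\phi(w)$, $w\in W$, computed in each model. Then Assumptions 2 and 3 hold with $|W||V|\le M^3$.

## 4 Lower Bounds

Proofs for this section are in Appendix B.

### 4.1 Optimality of the Rate

**Theorem 2.** Let $C\ge8$, and let $\tau\ge8$, $d\ge1$ and $n\ge C^2\tau d$ be integers. There is a family of $2^d$ MDPs with $d+2$ states, three actions, and common $r,\mu_0,\pi_\mu$, with the following properties.

1. Each member satisfies Assumption 1 and has a deterministic optimal policy $\pi^*$ with $\theta_{\pi^*}\le C\mu$.
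2. If $C\tau\le1/(1-\gamma)\le n/C$, then for every learner, whose output $\Pi$ may be history-dependent, some member has
$$\mathbb E\big[J(\pi^*)-J(\Pi)\big]\ \ge\ 2^{-12}\,C\sqrt{\tau d/n}.$$
3. If $\gamma=1$ and $2\le N\le n/C$, the same holds with $J^N(\Pi)$ in place of $J(\Pi)$.

By §3.3, this family admits classes with $\log(|W||V|)=O(d)$. Thus Theorem 1 is tight up to a factor $O(\sqrt{\log n})$. For $\gamma=1$, the two bounds match at $N=\lfloor n/C\rfloor$, where the term $1/(\eta N)$ is dominated by the main term. Some upper limit on the deployment length is unavoidable, since an unrestricted policy can eventually learn online.

### 4.2 Stationary Policies Need Exponentially More Data

Since a stationary optimal policy exists, one might expect the timer to be removable. It is not.

**Theorem 3.** Let $\gamma=1$ and let $k\ge15$ be an integer. There is a family of $2^{k-2}$ MDPs with two actions and common $r,\mu_0,\pi_\mu$, with the following properties.

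1. Each member satisfies Assumption 1 with $\tau=37k$. It has an optimal policy $\pi^*$ with $\theta_{\pi^*}\le11\mu$ and bias span at most $k+1$.
2. If $n\le2^k/(64k)$, then for every learner that knows the family and outputs a stationary, possibly randomized, policy $\hat\pi$, some member has
$$\mathbb P\big(J(\pi^*)-J(\hat\pi)\ge1/50\big)\ge1/4 .$$

On this family, Theorem 1 reaches accuracy $\epsilon$ with $\tilde O(k^2/\epsilon^2)$ samples. The construction of §3.3 also yields classes of logarithmic size $O(k)$ satisfying the realizability and sign-completeness assumptions of [12]. So, for stationary outputs, their uniform mixing assumption cannot be replaced by a span bound on the optimal policy.

## 5 Horizon-free Rate with Realizability-only Assumption

We now drop Assumption 3. In this section $W,V$ are finite and $|W|,|V|$ are their cardinalities. Fix $C\ge1$ and $\alpha\in(0,1/2]$. Put $\eta=\alpha/(Cm)$ and $f(x)=(x+\eta^2)\log(x+\eta^2)$. For $w\in[0,C]^{S\times A}$, $v\in[0,1]^S$ and $\rho\in[0,1]$, let
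$$L(w,v,\rho)=\rho+\mathsf E\Big[w\Big(r-\rho-\frac{\psi_v}{\eta}\Big)-\alpha f(w)\Big].$$
This function is continuous, concave in $w$, and convex in $(v,\rho)$. It therefore has a saddle point $(w_\alpha,v_\alpha,\rho_\alpha)$.

**Assumption 4 (Realizability).** For some saddle point, $w_\alpha\in CW$ and $v_\alpha\in V$.

As in [20], these two functions depend on the regularization parameters but not on the classes. Let $L_n$ be $L$ with $\mathsf E_n$ in place of $\mathsf E$, and take
$$\hat w\in\arg\max_{w\in CW}\ \min_{v\in V,\ \rho\in[0,1]}L_n(w,v,\rho).$$

**Theorem 4.** Let Assumptions 1 and 4 hold, let $\gamma\in[0,1]$, and let $n\ge C^4m^3\iota/\alpha^6$. With probability at least $1-\delta$, every stationary $\pi^\circ$ with $\theta_{\pi^\circ}\le C\mu$ satisfies
$$J(\pi^\circ)-J(\Pi_{\hat w,C})\le O\big(\alpha\log(2C)\big).$$

The proof is in Appendix C. The exponent equals that of [20], while the horizon has disappeared.

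## 6 Extension: Uniformly Bounded Span

If every candidate has bounded span, the same constraints work without restarts and for arbitrary $\mu$.

**Theorem 5.** Let $\gamma=1$, $H\ge1$ and $n\ge4CH\iota$, and put $\eta=\sqrt{C\iota/(Hn)}$. Let Assumption 2 hold. Suppose that for each $w\in W$ there is $h_w\in[0,H]^S$ with
$$h_w+J(\pi_w)=r_{\pi_w}+P_{\pi_w}h_w\qquad\text{and}\qquad\log(1+\eta h_w)\in V.$$
Let $\hat w$ solve (4) with $\lambda=0$ and the added constraint $b\le C$. With probability at least $1-\delta$,
$$J(\pi^\circ)-J(\pi_{\hat w})\le49\sqrt{CH\iota/n}.$$

The proof is in Appendix D. A uniform mixing time $T_0$ gives $H=O(T_0)$. In the tabular case, Theorem 5 therefore improves the factor $CT_0$ in [12] to $\sqrt{CT_0}$, up to logarithms.

## 7 Concluding Remarks

When the behavior policy mixes, $C\tau$ can take the place of the horizon in offline policy optimization. This holds under both criteria and with general function approximation, and in general it requires a policy with memory.

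Several questions are not settled here. Theorem 4 does not reach the $1/\sqrt n$ rate, and we do not know the best horizon-free exponent under realizability alone. Theorem 3 uses exponentially many states, so a stationary policy might still attain Corollary 1. It would also be useful to remove the knowledge of $\tau$ and the thinning in Remark 2.

## Appendix A: Omitted Details in §3

### A.1 Proof of Lemma 1

If $Z=0$, the right side of (3) is nonpositive. Otherwise let $\theta=w\mu/Z$ and $\mathsf E_\theta[\cdot]=\mathsf E[w\,\cdot]/Z$. Under $\theta$, the conditional law of the action is $\pi_w$. Write $u=u_w$, $D=D_{\phi(w)}$ and $\bar u=\mathsf E_\theta[u(s)]$.

**Step 1: the residual controls the lifetime.** Since $u(s')/u(s)=e^{-D}$, dividing (2) by $u(s)$ and averaging gives
$$\eta\,\mathsf E_\theta[1/u(s)]=\mathsf E_\theta\big[1-(1-q)e^{-D}\big]=\mathsf E_\theta\big[q+(1-q)(1-e^{-D})\big].$$
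For $|D|\le\log2$ we have
$$1-e^{-D}\le D-0.4D^2,\qquad q\,|1-e^{-D}|\le3\eta|D|\le0.15D^2+15\eta^2 .$$
Also $\mathsf E_\theta[q]=\eta(2-\mathsf E_\theta[r])$, and $1/\bar u\le\mathsf E_\theta[1/u(s)]$ by Jensen's inequality. Hence
$$2-\frac1{\bar u}\ \ge\ \mathsf E_\theta[r]-\frac{R(w,\phi(w))}{\eta Z}-15\eta.\tag{5}$$

Let $z=Z/b$. By (5) and $\bar u\le1$, the right side of (3) is at most $Z-4b/n$. This is negative if $z<2/n$, so we may assume $z\ge2/n$.

**Step 2: recovery.** From any state, one $m$-step trial is accepted with probability at least $z-1/n\ge z/2$. A recovery therefore lasts at most $2m/z$ steps in expectation.

The function $(\bar w/b)(u-\bar u)$ has mean zero under $\mu$ and span at most $1/2$. Its mean at the end of a trial is thus at least $-1/(2n)$. Conditional on acceptance, the mean of $u$ is at least $\bar u-1/(nz)$. This holds for every trial from every starting state. Consequently, whatever the past, the expected value of $u$ at re-entry is at least
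$$u_0=\max\{1/2,\ \bar u-1/(nz)\}\le\bar u.$$

Define
$$\rho=2-\frac1{u_0}\ \ge\ 2-\frac1{\bar u}-\frac4{nz},\qquad h=\frac{u/u_0-1}{\eta}.\tag{6}$$
Then $h$ has nonnegative expectation at re-entry, and $\mathrm{sp}(h)\le1/\eta$. Substituting $u=u_0(1+\eta h)$ in (2) gives
$$h(s)=\sum_a\pi_w(a\mid s)\big[r-\rho+(1-q)\tilde Ph\big](s,a).\tag{7}$$

**Step 3: reward in run mode.** Delete the recovery steps from the trajectory. Let $x_t,r_t,q_t$ be the state, reward and quitting probability at the $t$-th remaining step, for $t\ge0$. With probability $1-q_t$, the state $x_{t+1}$ is an ordinary successor under $P$. Otherwise it is a re-entry state. With $h_0=\sum_s\mu_0(s)h(s)$, equation (7) yields
$$\mathbb E[r_t+\gamma h(x_{t+1})]\ \ge\ \rho+\mathbb E[h(x_t)]-(1-\gamma)h_0\,\mathbb E[1-q_t].\tag{8}$$

If $\gamma=1$, summing (8) gives $\mathbb E\sum_{t<N}r_t\ge N\rho-1/\eta$ from any initial state.

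If $\gamma<1$, multiply (8) by $(1-\gamma)\gamma^t$ and sum. Since $\mathbb E[h(x_0)]=h_0$,
$$(1-\gamma)\,\mathbb E\sum_t\gamma^tr_t\ \ge\ \rho+(1-\gamma)\bar q\,h_0,\qquad \bar q=(1-\gamma)\,\mathbb E\sum_t\gamma^tq_t\in[\eta,2\eta].$$
Because $q\tilde Pu\in[\eta/2,2\eta]$, equation (2) gives $\mathrm{sp}(u)\le\gamma\,\mathrm{sp}(u)+3\eta/2$. Together with $1/2\le u_0\le\bar u$, this shows
$$h_0\ge-\frac{\mathrm{sp}(u)}{\eta u_0}\ge-\frac3{1-\gamma}.$$
The normalized discounted reward of the run steps is therefore at least $\rho-6\eta$.

**Step 4: time spent in recovery.** Let $T_t$ be the number of recovery steps before run step $t$. By Step 2, $\mathbb E[T_t]\le2\eta t\cdot2m/z$. Rewards during recovery are nonnegative and can be discarded.

If $\gamma<1$, run step $t$ is discounted by $\gamma^{t+T_t}\ge\gamma^t-(1-\gamma)\gamma^tT_t$. The resulting loss is at most
$$(1-\gamma)^2\sum_t\gamma^t\,\mathbb E[T_t]\le4\eta m/z.$$
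If $\gamma=1$, at most $T_N$ of the first $N$ run steps fall outside the first $N$ actual steps. The loss in $J^N$ is again at most $4\eta m/z$.

In both cases $J(\Pi_{w,b})\ge\rho-6\eta-4\eta m/z$, and for $\gamma=1$ the same bound holds for $J^N+1/(\eta N)$. Combining this with (5) and (6) and multiplying by $Z=bz$ proves the lemma. ∎

### A.2 Concentration

Let $X$ be a function of one transition, and let $\zeta>0$ satisfy $|\zeta X|\le1$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ and the Chernoff bound give, with probability at least $1-2e^{-\iota}$,
$$|\mathsf E_nX-\mathsf EX|\le\zeta\,\mathsf E[X^2]+\frac{\iota}{\zeta n}.\tag{9}$$

**Lemma 2.** Let $\eta\in(0,1/2]$ and $\kappa=\iota/(\eta n)$. With probability at least $1-\delta$, both of the following hold.

(a) For every $(w,b)$ feasible for (4) and every $v\in V$, writing $Z=\mathsf E[w]$, we have $Z\le1+\eta Z+\kappa b$ and
$$\mathsf E[wr]-R(w,v)/\eta-(Z-1)_+\ \ge\ \mathsf E_n[wr]-2\eta Z-36\kappa b .$$

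(b) For every $(\pi^\circ,C)$ satisfying Assumption 2, some feasible $(w,b)$ has $b\le C$ and $\mathsf E_n[wr]\ge J(\pi^\circ)-2(\eta+\kappa C)$.

*Proof.* Let $w$ range over the $|W|$ generators of $W$, and let $v$ range over a minimal cover of $V$. Apply (9) to $w$ and $wr$ with $\zeta=\eta$. Apply it also to $w\psi_v$ with $\zeta=1/11$. Since $|\psi_v|\le\frac98|D_v|$, the last deviation is at most $\frac18\mathsf E[wD_v^2]+11\iota/n$. There are at most $3|W||V|$ events, so all hold with probability at least $1-\delta$.

Moving $v$ by $1/n$ changes $\psi_v$ by at most $5/(2n)$ and $D_v^2/8$ by at most $1/(2n)$. The inequalities are preserved under convex combinations of generators. After scaling, for all $w\in bW$ and $v\in V$,
$$|(\mathsf E_n-\mathsf E)[w]|,\ \ |(\mathsf E_n-\mathsf E)[wr]|\ \le\ \eta\,\mathsf E[w]+\kappa b,\tag{10}$$
$$|(\mathsf E_n-\mathsf E)[w\psi_v]|\ \le\ \tfrac18\mathsf E[wD_v^2]+17b\iota/n.\tag{11}$$

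For feasible $(w,b)$, inequality (10) gives $(Z-1)_+\le\eta Z+\kappa b$. Inequality (11) gives
$$R(w,v)=\mathsf E[w\psi_v]-\tfrac18\mathsf E[wD_v^2]\le34b\iota/n=34\eta\kappa b.$$
Using (10) once more for $wr$ proves (a).

By (1), $\mathsf E[w^\circ\psi_v]=-\frac18\mathsf E[w^\circ D_v^2]$. So (11) gives $\mathsf E_n[w^\circ\psi_v]\le17C\iota/n$. Put $\xi=\eta+\kappa C$. By (10) and homogeneity, $(w^\circ,C)/(1+\xi)$ is feasible. Its empirical reward is at least $(J(\pi^\circ)-\xi)/(1+\xi)\ge J(\pi^\circ)-2\xi$. This proves (b). ∎

### A.3 Proof of Theorem 1

Here $\kappa=\eta m=\sqrt{m\iota/n}$, so $\eta\le\kappa$ and $1/n\le\kappa$. Every $x\in[0,1]$ and $Z\ge0$ satisfy
$$x\ge Zx-(Z-1)_+ .\tag{12}$$
Apply this with $x=J(\hat\Pi)$ and $Z=\mathsf E[\hat w]\le\hat b$. If $\hat b>0$, then $\phi(\hat w)\in V$, and Lemmas 1 and 2(a) give
$$J(\hat\Pi)\ \ge\ \mathsf E_n[\hat wr]-23\eta Z-44\kappa\hat b\ \ge\ \mathsf E_n[\hat wr]-\lambda\hat b.$$
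If $\hat b=0$, this bound is trivial. The right side is the optimal value of (4). By Lemma 2(b), it is at least
$$J(\pi^\circ)-2\eta-69\kappa C\ge J(\pi^\circ)-71\kappa C.$$
For the last claim, use $x=J^N(\hat\Pi)+1/(\eta N)$. The argument is unchanged if $x\le1$, and the claim is trivial if $x>1$. ∎

## Appendix B: Omitted Details in §4

### B.1 Proof of Theorem 2

**Construction.** Put
$$\beta=\frac2\tau\le\frac14,\qquad p=\frac{8\beta}{C}\le\beta,\qquad\Delta=\frac C{64}\sqrt{\frac{\tau d}{n}}\le\frac1{64}.$$
The states are $\mathsf o,\mathsf g,1,\dots,d$, and the actions are $+,-,0$. The initial state is $\mathsf o$. The reward is $1$ at $\mathsf g$ and $0$ elsewhere. For $\sigma\in\{+,-\}^d$, the transitions are as follows.

- From $\mathsf o$, move to a uniform $i\in[d]$ with probability $p$, and otherwise stay.
- From $i$, move to $\mathsf g$ with probability $\frac12+\Delta\mathbf 1\{a=\sigma_i\}$, and otherwise to $\mathsf o$.
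- From $\mathsf g$, move to $\mathsf o$ with probability $p$ if $a=+$ and $2\beta-p$ if $a\ne+$, and otherwise stay.

At $\mathsf o$ and $\mathsf g$, the behavior policy is uniform on $\{+,-\}$. At $i$, it plays each of $+,-$ with probability $2/C$, and plays $0$ otherwise. Let $\pi^*$ play $+$ at $\mathsf o,\mathsf g$ and $\sigma_i$ at $i$.

**Mixing and coverage.** Under $\pi_\mu$, every state moves to $\mathsf o$ with probability at least $\beta$. Since $(1-\beta)^\tau<1/4$, Assumption 1 holds. The invariant law does not depend on $\sigma$, and it satisfies
$$\mu(i)=\frac pd\,\mu(\mathsf o),\qquad\mu(\mathsf g)=\frac p\beta\Big(\frac12+\frac{2\Delta}C\Big)\mu(\mathsf o).$$
Hence $\mu(\mathsf o)\ge1/2$, $\mu(\mathsf g,+)\ge1/C$ and $\mu(i,\sigma_i)\ge p/(Cd)$. Under any policy, $\mathbb P(s_t=i)\le p/d$. Thus $\theta_{\pi^*}\le C\mu$.

Under any policy, the chain leaves $\mathsf o$ with probability $p$ and returns from any other state with probability at least $p$. By induction,
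$$\mathbb P(s_t=\mathsf o)\ge1/2\qquad\text{for all }t.\tag{13}$$

**Cost of a mistake.** Let $h$ solve $h+J(\pi^*)=r+\tilde P_{\pi^*}h$, normalized by $h(\mathsf o)=0$. Solving this system gives $h(i)=\xi h(\mathsf g)$, where $\xi=\gamma(\frac12+\Delta)/(1+\gamma p)\in[0,1]$, and
$$h(\mathsf g)=\frac1{1-\gamma+\gamma p(1+\xi)}>0.$$
So $\pi^*$ is greedy for $h$ and is optimal. In parts 2 and 3 we have $1-\gamma\le p\le1/4$, so $h(\mathsf g)\ge1/(3p)$. The nonnegative gap $h+J(\pi^*)-r-\tilde Ph$ at $(i,a)$, for $a\ne\sigma_i$, equals $\gamma\Delta h(\mathsf g)\ge\Delta/(4p)$.

Let $T$ be an independent random time, with $\mathbb P(T=t)=(1-\gamma)\gamma^t$ if $\gamma<1$, and uniform on $\{0,\dots,N-1\}$ if $\gamma=1$. By telescoping, the suboptimality is at least the expected gap at time $T$. For $\gamma=1$ this uses $h\ge h(\mathsf o)$.

Let $T'$ have the law of $T-1$ given $T\ge1$. Then $\mathbb P(T\ge1)\ge1/2$ and $\mathbb E[T']\le n/C$. Let $\hat a_i$ be the action the learned policy would take at time $T'+1$ if the state were $i$. The expected suboptimality in model $\sigma$ is at least
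$$\frac\Delta{4p}\cdot\frac12\cdot\frac pd\sum_{i=1}^d\mathbb P_\sigma(s_{T'}=\mathsf o,\ \hat a_i\ne\sigma_i).\tag{14}$$

**Testing.** We use Assouad's method. Let $\sigma'$ differ from $\sigma$ only at $i$. The two models differ only in the transitions from $(i,\pm)$. The data and the deployment up to time $T'$ contain at most $4np/(Cd)+np/(Cd)$ such transitions in expectation. Each contributes at most $5\Delta^2$ to the KL divergence. By the chain rule, the total divergence is at most
$$\frac{25np\Delta^2}{Cd}=\frac{400}{4096}<\frac18 .$$
By Pinsker's inequality, the total variation distance is at most $1/4$. With (13),
$$\mathbb P_\sigma(s_{T'}=\mathsf o,\ \hat a_i\ne\sigma_i)+\mathbb P_{\sigma'}(s_{T'}=\mathsf o,\ \hat a_i\ne\sigma_i')\ \ge\ \tfrac12-\tfrac14 .$$
The average of (14) over $\sigma$ is therefore at least $\Delta/64$, which is the claimed bound. ∎

### B.2 Proof of Theorem 3

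**Construction.** Let $M=2^{k-2}$. The states are a hub, with reward $1$, and cells $(i,\ell)\in[M]\times[k]$, with reward $0$. We call $i$ the block and $\ell$ the level. A *draw* is a move to a uniformly random cell, and $\mu_0$ is uniform on the cells.

Both actions $+,-$ at the hub cause a draw. In an ordinary cell, $+$ leads to the hub and $-$ causes a draw. In model $j\in[M]$, all blocks are ordinary except block $j$, which is a *trap*:

- Action $+$ moves up one level.
- Action $-$ moves up with probability $1/4$ and down with probability $3/4$.
- Moving up from level $k$ means staying, and moving down from level $1$ causes a draw.

An auxiliary model $0$ has no trap. The behavior policy plays $+$ with probability $1/9$ everywhere.

**Gain of a stationary policy.** Draws divide a trajectory into independent cycles. Fix a stationary $\pi$ in model $j$. Let $x$ be the probability that a cycle visits the hub, and let $t$ be the mean length of a cycle that starts in the trap. By the renewal-reward theorem,
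$$J(\pi)=\frac{x}{1-1/M+x+t/M},\tag{15}$$
with $J(\pi)=0$ if $t=\infty$.

Let $d_\ell=\frac34\pi(-\mid j,\ell)$. The mean time $t_\ell$ to descend one level from $\ell$ satisfies
$$t_k=\frac1{d_k},\qquad t_\ell=\frac{1+(1-d_\ell)t_{\ell+1}}{d_\ell},\tag{16}$$
and $t=\frac1k\sum_\ell(t_1+\dots+t_\ell)\ge t_1$. These times are nonincreasing in each $d_\ell$. Hence the policy $\pi^*$ that plays $+$ in ordinary cells and $-$ elsewhere is optimal.

Under $\pi^*$, (16) gives $t_\ell\le2$, so
$$\tfrac12\ \ge\ J(\pi^*)\ \ge\ \tfrac12-\tfrac{k+1}{2M}\ \ge\ 0.499 .$$
The mean time to reach the hub is at most $2k+2$ from every state. Up to an additive constant, the bias is $-J(\pi^*)$ times this hitting time. Its span is therefore at most $k+1$.

**Mixing.** Under $\pi_\mu$ we have $d_\ell=2/3$ and $t_\ell\le3$. By Markov's inequality, a chain started in the trap makes a draw within $12k$ steps with probability at least $3/4$. The probability that some draw in $12k$ steps lands in the trap is at most $12k/M\le1/4$. So, from any state, the chain is outside the trap at time $12k$ with probability at least $1/2$. Its next step is then a draw with probability at least $8/9$.

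The $(12k+1)$-step kernel thus dominates $4/9$ times the uniform law on cells. Since $(5/9)^3<1/4$, we may take $\tau=37k$.

**Coverage.** We compare the expected state-action counts per cycle under $\pi^*$ with those under $\pi_\mu$. The ratio is at most $9$ in ordinary cells and $81/8$ at the hub.

For a constant descent probability $d$, let $N_\ell$ be the expected number of descents from level $\ell$ in a cycle that starts in the trap. Counting level crossings gives $N_1=1$ and
$$N_\ell=\frac{k-\ell+1}{k}+\frac{1-d}{d}N_{\ell-1}.$$
Thus $N_\ell$ is nonincreasing in $d$. The count of $((j,\ell),-)$ is $4N_\ell/(3M)$, so the ratio in the trap is at most $1$.

The mean cycle length is at most $10/9+3k/M$ under $\pi_\mu$, and at least $2-2/M$ under $\pi^*$. The former is smaller, so normalizing gives $\theta_{\pi^*}\le11\mu$.

**Every stationary policy fails in half of the models.** Let $y_j=\frac1k\sum_\ell\pi(-\mid j,\ell)$.

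Suppose the average of the $y_j$ is at least $1/12$. Then $x\le11/12$ in every model, and (15) with $t\ge1$ gives $J(\pi)\le11/23$.

Otherwise, at least half of the indices $j$ have $y_j\le1/6$. For these, (16) and the AM–GM inequality give
$$t\ \ge\ t_1\ \ge\ \frac{\prod_{\ell<k}(1-d_\ell)}{\prod_{\ell\le k}d_\ell}\ \ge\ \frac{4^{-k}}{8^{-k}}=2^k.$$
Hence $J(\pi)\le M/2^k=1/4$. In both cases, $\pi$ is at least $1/50$-suboptimal in at least half of the models.

**The data do not locate the trap.** Under $\pi_\mu$, the expected per-cycle counts of triples $(s,a,s')$ in models $j$ and $0$ differ in $\ell_1$ by at most $(3k+1+\frac19)/M\le4k/M$. Their totals are at least $1$. The laws of one sample are therefore within $4k/M$ in total variation. For $n\le M/(16k)$, the laws of the datasets are within $1/4$.

If the data are drawn from model $0$, the learner's output fails in a uniformly random model $j$ with probability at least $1/2$. Drawing the data from model $j$ instead changes this probability by at most $1/4$. Some $j$ therefore has failure probability at least $1/4$. ∎

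## Appendix C: Omitted Details in §5

We prove Theorem 4. Write $y=(v,\rho)$ and $y_\alpha=(v_\alpha,\rho_\alpha)$, and define
$$e_w=\Big|\sqrt{w+\eta^2}-\sqrt{w_\alpha+\eta^2}\Big|.$$
The condition on $n$ reads $n\ge C\iota/(\alpha\eta)^3$. We use $|W|+|V|+1$ concentration events, which hold together with probability at least $1-\delta$.

**Step 1: estimating $w_\alpha$.** For $a,b>0$ we have $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. First-order optimality of $w_\alpha$ therefore gives
$$L(w,y_\alpha)\le L(w_\alpha,y_\alpha)-\alpha\,\mathsf E[e_w^2].$$
Since $\eta\le1/(2C)$, we have $\alpha|f'|\le1/\eta$ on $[0,C]$. So the integrands of $L(w,y_\alpha)$ and $L(w_\alpha,y_\alpha)$ differ by at most $3|w-w_\alpha|/\eta$. Moreover, $(w-w_\alpha)^2\le8Ce_w^2$. Applying (9) to the difference, with $\zeta=\alpha\eta^2/(144C)$, gives for all $w\in CW$
$$L_n(w,y_\alpha)\le L_n(w_\alpha,y_\alpha)-\tfrac\alpha2\mathsf E[e_w^2]+O(\alpha^2\eta).\tag{17}$$

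First-order optimality of $y_\alpha$ gives
$$L(w_\alpha,y)\ge L(w_\alpha,y_\alpha)+\frac1{8\eta}\mathsf E\big[w_\alpha(D_v-D_{v_\alpha})^2\big].$$
We have $|\psi_v-\psi_{v_\alpha}|\le\frac54|D_v-D_{v_\alpha}|$. Apply (9) to $w_\alpha(\psi_v-\psi_{v_\alpha})/\eta$ with $\zeta=\eta/(13C)$. Its variance term is absorbed by the quadratic term above. The deviation involving $\rho$ is at most $|(\mathsf E_n-\mathsf E)[w_\alpha]|$, which Hoeffding's inequality bounds by $C\sqrt{\iota/n}\le\alpha^2\eta$. Thus, for all $y\in V\times[0,1]$,
$$L_n(w_\alpha,y)\ge L_n(w_\alpha,y_\alpha)-O(\alpha^2\eta).\tag{18}$$

By Assumption 4 and the definition of $\hat w$,
$$L_n(\hat w,y_\alpha)\ge\min_yL_n(\hat w,y)\ge\min_yL_n(w_\alpha,y),$$
where the minima are over $V\times[0,1]$. With (17) and (18), this shows that $e:=e_{\hat w}$ satisfies $\mathsf E[e^2]=O(\alpha\eta)$.

**Step 2: from the ratio to the policy.** Take $v=\phi(\hat w)$, which need not lie in $V$, and $\rho=J(\Pi_{\hat w,C})$. Put $G=r-\rho-\psi_v/\eta$ and $w^\circ=\theta_{\pi^\circ}/\mu$. The saddle-point property and (1) give
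$$L(w_\alpha,v,\rho)\ge L(w^\circ,y_\alpha)\ge J(\pi^\circ)-2\alpha\log(2C).$$
Since $f\ge-1$, it follows that
$$J(\pi^\circ)-\rho\le\mathsf E[w_\alpha G]+O(\alpha\log(2C)).$$
Lemma 1 with $b=C$ rearranges to
$$\mathsf E[\hat wG]\le-\frac1{8\eta}\mathsf E[\hat wD_v^2]+O(\alpha).$$

It remains to compare the two expectations. Pointwise,
$$|w_\alpha-\hat w|\le2e\sqrt{\hat w}+2e^2+\eta^2,\qquad|G|\le1+\frac{9|D_v|}{8\eta}\le\frac2\eta .$$
By AM–GM, $2e\sqrt{\hat w}\le e^2/\eta+\eta C$ and $\frac94e\sqrt{\hat w}\,|D_v|\le\frac18\hat wD_v^2+11e^2$. Therefore
$$\mathsf E[(w_\alpha-\hat w)G]\le\frac1{8\eta}\mathsf E[\hat wD_v^2]+O\Big(\frac{\mathsf E[e^2]}\eta+\eta C\Big).$$
The last term is $O(\alpha)$ by Step 1. Adding the bound on $\mathsf E[\hat wG]$ cancels the quadratic terms and gives $\mathsf E[w_\alpha G]\le O(\alpha)$. This proves the theorem. ∎

## Appendix D: Omitted Details in §6

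We prove Theorem 5. Let $\epsilon=\sqrt{CH\iota/n}\le1/2$. Then $\eta H=\kappa C=\epsilon$, with $\kappa$ as in Lemma 2.

Suppose $\hat b>0$. Let $\pi=\pi_{\hat w}$, let $h$ be its bias from the hypothesis, and put $u=1+\eta h$ and $v=\log u\in V$. The Poisson equation gives
$$1-\frac{(P_\pi u)(s)}{u(s)}=\frac{\eta\,(r_\pi(s)-J(\pi))}{u(s)}\ \ge\ \eta\,(r_\pi(s)-J(\pi))-\eta^2H.$$
The left side is the conditional mean of $1-e^{-D_v}$ under $\pi$. Since $|D_v|\le\log2$, we have $1-e^{-D_v}\le D_v-D_v^2/4$. Integrating against $\hat w\mu$, with $Z=\mathsf E[\hat w]$, yields
$$Z\,J(\pi)\ge\mathsf E[\hat wr]-R(\hat w,v)/\eta-\epsilon Z .$$

Lemma 2(a) gives $Z\le(1+\epsilon)/(1-\eta)\le3$. Together with (12), it also gives
$$J(\pi)\ge\mathsf E_n[\hat wr]-(\epsilon+2\eta)Z-36\epsilon\ge\mathsf E_n[\hat wr]-45\epsilon.$$
The last bound is trivial if $\hat b=0$. Finally, Lemma 2(b) gives $\mathsf E_n[\hat wr]\ge J(\pi^\circ)-4\epsilon$. ∎
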